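# Online Moment Calibration: Error Floors and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Jung, Noarov, Pai and Roth gave an online algorithm for mean-conditioned multicalibration of the $k$th central moment. With $n$ buckets for the mean and $n'$ for the moment, their bound contains a term $k/(2n)$ that does not decay with the horizon $T$. We show that a term of this kind is unavoidable, even without features. Once $n'$ exceeds a constant, no learner can make its errors vanish against an oblivious adversary who changes the label distribution at most once. For $n'\le n$, the floor on the error summed over buckets is $\Theta(n^{-2})$ for variance and $\Theta(n^{-1})$ for every higher moment.

We then determine the minimax summed error for every triple $(T,n,n')$ and polynomially many groups, up to logarithmic factors. With the best bucketing, variance can be multicalibrated at rate $T^{-2/7}$, improving on $T^{-1/4}$. For higher moments, no bucketing improves on $T^{-1/4}$ by more than logarithmic factors.

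## 1 Introduction

Suppose that a forecaster reports an expected outcome and a variance for each arriving case. An auditor later sorts the cases into bins according to the two reports. In each bin, and for each demographic group, she compares the average reports with the mean and variance of the outcomes. Can the forecaster be sure of passing this audit if it runs long enough?

For means alone the answer is yes, even against an adversary [FV98, GJNPR21]. For the $k$th central moment, [GJNPR21] obtain mean error $\alpha\to0$ and moment error
$$\beta=(k+1)\alpha+\frac{k}{2n}.$$
The last term appears because their algorithm centers labels at the midpoint of a bucket, while the auditor centers them at their empirical mean. This leaves two questions.

**Is the floor real?** With a single group, every label sequence has a perfect forecast in hindsight: report its overall mean and moment in every round. One might therefore hope that better centering would remove the term.

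**What does nonlinearity cost?** Narrow buckets reduce the term, but they leave fewer observations in each bin. A learner may also misreport in order to control which cases share a bin. The best rate must account for both possibilities.

### 1.1 Our Results and Techniques

Write $\mathrm{Err}$ for the mean and moment errors summed over bins and maximized over groups (Definition 2.1). Throughout, set
$$q=2\ \text{ if } k=2,\qquad q=1\ \text{ if } k\ge3 .$$

**A floor without features.** For $n'$ above a constant, every learner has expected summed error $\Omega(\min\{n^{-q},1/n'\})$ as $T\to\infty$ (Theorem 3.1). This is tight up to constants for $n'\le n^q$, which includes the range $n'<n$ of [GJNPR21]. The theorem also covers their maximum-over-bins error. We show that their unmodified algorithm satisfies $\beta\le3\alpha+1/(4n^2)$ for variance and $\beta\le4\alpha+3/(2n)$ for every even $k$ (Corollary 4.1). Among learners with $\alpha\to0$, neither power of $n$ can be improved.

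**The minimax rate.** Define
$$N(\varepsilon)=\max\big\{\varepsilon^{-1/q},\,\min\{n,1/\varepsilon\}\big\}\cdot\min\{n',1/\varepsilon\},$$
$$\varepsilon^*=\min\big\{\varepsilon\in(0,1]:\ N(\varepsilon)\le nn'\ \text{ and }\ N(\varepsilon)\le T\varepsilon^2\big\}.\tag{1}$$
Informally, accuracy $\varepsilon$ takes $N(\varepsilon)$ bins. That many bins must exist, and each needs $\varepsilon^{-2}$ observations.

We give a learner with expected error $O(\varepsilon^*+\sqrt{\log|\mathcal G|/T})$ for any finite collection of groups $\mathcal G$ (Theorem 4.1). We also construct polynomially many groups that force error $\Omega(\varepsilon^*/\log^{3k}T)$ (Theorem 5.1). Up to logarithmic factors, special cases are as follows.

| Regime | Variance | $k\ge3$ |
|---|---|---|
| $n'\le n\le T^{1/4}$ | $n^{-2}+\sqrt{nn'/T}$ | $n^{-1}$ |
| $n=1$ | $(n')^{-2/3}+T^{-2/7}$ | $(n')^{-1/2}+T^{-1/4}$ |
| $\mathrm{Err}+1/n'$, with the best $n,n'$ | $T^{-2/7}$ | $T^{-1/4}$ |

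The last row also charges for the width of the moment buckets. For variance it is attained at $n\approx T^{1/7}$ and $n'\approx T^{2/7}$.

**The main obstacle.** Lower bounds for means combine the constraints of several groups linearly, which is not valid for central moments. We use polarization to recover the multilinear form underlying the moment. For $k\ge3$ there is a further difficulty: pooling two distributions can raise or lower the moment, so these effects can cancel. We rule out cancellation by a geometric argument and place the hard distributions on a lattice built from $\mathbb Z[\sqrt2]$.

### 1.2 Additional Related Work

Multicalibration is due to [HKRR18], and its mean-conditioned moment version to [JLPRV20]. The latter observed that pooling distributions with equal variances can increase the variance. That observation is the starting point of our floor. The two-phase adversary follows a pattern used for nonconvex goals in online learning, for example in [MTY09].

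[NR23] show, under technical conditions, that the true predictor of a continuous property is always calibrated exactly when the property is elicitable. Our result for $n=1$ is consistent with this, because our learner stores information about the mean in small perturbations of its moment report. Encoding several numbers in one report is a familiar device in elicitation [FK15].

For means, the optimal online summed error is $\tilde\Theta(T^{-1/3})$ [NRRX23, CLNR26a]. See [HMRZ26] for the multiclass case. From [CLNR26a] we take the plan of showing that large bins are biased and small bins are noisy. Our random dyadic tests adapt a construction of [CLNR26b].

The closest work on rates is [LBPK26]. For two-level properties, such as a mean and a moment, they obtain online error $\tilde O(T^{-1/4})$ and batch sample complexity $\tilde\Theta(\varepsilon^{-4})$ under regularity conditions. They center at the prediction and condition on the exact prediction vector. Their constraints are therefore linear and have no floor. Formula (1) gives the same exponent when $n,n'\ge T^{1/4}$. Our algorithm uses exponential weights over sign patterns, as theirs does, and the minimax step of [GJNPR21]. Its new ingredient is the set of predictions from which it chooses.

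## 2 Preliminaries

### 2.1 Notation

Fix an integer $k\ge2$. The positive constants $c,C$, and those in asymptotic notation, depend only on $k$ and may change between occurrences. Labels lie in $[0,1]$. Moment predictions lie in $J=[0,1]$ for even $k$, and in $J=[-\frac12,\frac12]$ for odd $k$. We divide $[0,1]$ into $n$ equal mean buckets and $J$ into $n'$ equal moment buckets.

### 2.2 Online Prediction

A finite collection $\mathcal G$ of subsets of a feature space $\mathcal X$ is given. In round $t\in[T]$ the learner sees $x_t$, draws a prediction $(\bar\mu_t,\bar m_t)\in[0,1]\times J$, and then sees $y_t$. The adversary may use the past, but not the current draw. We identify a group $G$ with the set of rounds in which $x_t\in G$.

A *cell* is a pair consisting of a mean bucket and a moment bucket. We identify it with the set of rounds whose predictions fall in it. For a set $S$ of rounds, let $\mu(S)$ and $m(S)$ be the empirical mean and $k$th central moment of its labels. Let $\bar\mu(S)$ and $\bar m(S)$ be its average predictions. The *mass* of $S$ is $|S|/T$.

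**Definition 2.1.** Let
$$\alpha(S)=\frac{|S|}{T}\,|\mu(S)-\bar\mu(S)|,\qquad \beta(S)=\frac{|S|}{T}\,|m(S)-\bar m(S)|,$$
with both equal to zero for empty $S$. The errors $\alpha$ and $\beta$ of [GJNPR21] are the maxima of $\alpha(G\cap S)$ and $\beta(G\cap S)$ over groups $G$ and cells $S$. The *summed error* is
$$\mathrm{Err}=\max_{G\in\mathcal G}\sum_{\text{cells }S}\big(\alpha(G\cap S)+\beta(G\cap S)\big).$$

We focus on the sum because a learner can reduce the maxima to about $1/(nn')$ by predicting at random.

### 2.3 A Family of Label Distributions

Both lower bounds use distributions on $\{0,\frac1k,\dots,1\}$. Since Vandermonde matrices are invertible, the raw moments $M_1,\dots,M_k$ are affine coordinates for these distributions. We write $\Gamma$ for the $k$th central moment.

For $k=2$, put $z=(\mu,w)=(M_1,M_2)$. Then $\Gamma(z)=w-\mu^2$.

For $k\ge3$, freeze $M_2,\dots,M_{k-2}$ at their values under the uniform distribution, and put $z=(\mu,s,w)=(M_1,kM_{k-1},M_k)$. The binomial theorem gives
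$$\Gamma(z)=w-\mu s+P(\mu),$$
where $P$ is a polynomial with leading term $(-1)^{k-1}(k-1)\mu^k$. In particular, $P'''$ is not identically zero. Define
$$b(z)=s-\tfrac12P'(\mu).$$

We use $(\mu,\Gamma)$ as a second coordinate system when $k=2$, and $(\mu,b,\Gamma)$ when $k\ge3$. In these coordinates, fix a closed cube $\mathcal Z$ of side $r\in(0,1)$ on which every label has probability at least some $p_0>0$. For $k\ge3$, choose it so that also $|P'''(\mu)|\ge c$ throughout its $\mu$-range. The numbers $r$ and $p_0$ depend only on $k$.

Mixing distributions averages their coordinates $z$. The next lemma describes what mixing does to $\Gamma$.

**Lemma 2.1 (Pooling).** *Let $z$ be a finitely supported random point whose $\mu$-coordinate lies in a subinterval of $[0,1]$ of length $A$. Then*
$$\Gamma(\mathbb Ez)-\mathbb E\,\Gamma(z)=\begin{cases}\operatorname{Var}(\mu),&k=2,\\ \operatorname{Cov}(\mu,b)+O(A\operatorname{Var}(\mu)),&k\ge3.\end{cases}$$

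*Proof.* The case $k=2$ is immediate. For $k\ge3$, the left side equals
$$\operatorname{Cov}(\mu,b)+\tfrac12\operatorname{Cov}(\mu,P'(\mu))-\big(\mathbb EP(\mu)-P(\mathbb E\mu)\big).$$
By Taylor's theorem, $\frac12\operatorname{Cov}(\mu,P'(\mu))$ and $\mathbb EP(\mu)-P(\mathbb E\mu)$ both equal $\frac12P''(\mathbb E\mu)\operatorname{Var}(\mu)+O(\mathbb E|\mu-\mathbb E\mu|^3)$. ∎

## 3 An Error Floor Without Features

### 3.1 An Outline of Our Approach

In this section $\mathcal G=\{\mathcal X\}$. We choose two distributions that belong in the same cell, with moments just below its upper edge. Their balanced mixtures have moments above that edge.

The adversary starts with the first distribution. Since he might never change it, the learner must place most early rounds in the correct cell. He then switches to the second. Continuing to use the cell pushes its moment over the edge, while the other cells hold too few early rounds to absorb the new ones.

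### 3.2 The Construction and the Lower Bound

Let $T$ be even, let $n'\ge4/r$, and put $\Delta=\min\{n^{-q},1/n'\}$. The middle half of the $\Gamma$-range of $\mathcal Z$ contains an edge $\gamma$ between two moment buckets $j$ and $j+1$. The $\mu$-range contains an interval of length $r/(2n)$ within the closure of one mean bucket $i$.

In the middle third of that interval, choose $\mu_1<\mu_2$ with $\mu_2-\mu_1=\kappa\Delta^{1/q}$, where $\kappa\le r/6$ is a small constant. If $k\ge3$, let $b_1<b_2$ be the endpoints of the $b$-range. Put
$$D=\begin{cases}(\mu_2-\mu_1)^2,&k=2,\\ r(\mu_2-\mu_1),&k\ge3,\end{cases}\qquad \eta=D/32 .$$
Then $\eta=\Theta(\Delta)$, $D\le1/(2n')$ and $\eta\le r/(6n)$. Let $Q_1,Q_2\in\mathcal Z$ have the chosen coordinates and common moment $\gamma-\eta$.

For small enough $\kappa$, Lemma 2.1 shows that mixing mass $a_1$ of $Q_1$ with mass $a_2$ of $Q_2$ gives a moment $\Gamma_{\rm mix}$ satisfying
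$$\frac D2\cdot\frac{a_1a_2}{a_1+a_2}\ \le\ (a_1+a_2)(\Gamma_{\rm mix}-\gamma+\eta)\ \le\ 2D\cdot\frac{a_1a_2}{a_1+a_2}.\tag{2}$$
In particular, $|\Gamma_{\rm mix}-\gamma|\le1/(2n')$.

Adversary 1 draws all labels independently from $Q_1$. Adversary 2 draws the first $T/2$ from $Q_1$ and the rest from $Q_2$.

Define the *ideal* errors $\alpha^\circ(S)$ and $\beta^\circ(S)$ by replacing the empirical label distribution on $S$ with the mixture of the distributions from which its labels were drawn. Define $\alpha^\circ$, $\beta^\circ$ and $\mathrm{Err}^\circ$ accordingly.

**Lemma 3.1.** *Against either adversary,*
$$\mathbb E\sum_S\big(|\alpha(S)-\alpha^\circ(S)|+|\beta(S)-\beta^\circ(S)|\big)\le C\sqrt{nn'/T}.$$

*Proof.* The mean and central moment are Lipschitz functions of the raw moments. For each cell $S$ and each $l\le k$, the martingale sum $\sum_{t\in S}(y_t^l-\mathbb Ey_t^l)$ has second moment at most $\mathbb E|S|$. Sum over the $nn'$ cells and apply Cauchy–Schwarz. ∎

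Let $S_0$ and $S_1$ be the cells $(i,j)$ and $(i,j+1)$, and call all other cells *remote*. Define
$$Z=\beta^\circ(S_0)+\beta^\circ(S_1)+\eta\cdot(\text{total mass of remote cells}).$$

**Lemma 3.2.** *We have $Z\le\mathrm{Err}^\circ$ and*
$$Z\le2\beta^\circ+C\eta\big(nn'\log(2n)\,\alpha^\circ+n'\log(2n')\,\beta^\circ\big).$$

*Proof.* A cell whose mean bucket is $d\ge1$ steps from $i$ has ideal mean error at least $dr/(6n)$ per unit mass. There are at most $2n'$ such cells for each $d$.

A cell with mean bucket $i$ whose moment bucket is $d\ge1$ steps from $\{j,j+1\}$ has ideal moment error at least $d/(2n')$ per unit mass. There are at most two such cells for each $d$.

Both rates are at least $\eta$, which gives the first claim. The masses of these cells are at most $6n\alpha^\circ/(dr)$ and $2n'\beta^\circ/d$ respectively. Summing over $d$ gives the second. ∎

**Lemma 3.3.** *Let $\mathbb E_1$ and $\mathbb E_2$ denote expectations against the two adversaries. Every learner has $64\,\mathbb E_1Z+\mathbb E_2Z\ge\eta/4$.*

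*Proof.* Let $o_1$ and $o_2$ be the masses of the rounds in the first and second halves that fall outside $S_0$. Against Adversary 1, every mixture has moment $\gamma-\eta$. Thus $\beta^\circ(S_1)$ is at least $\eta$ times the mass of $S_1$, and $Z\ge\eta o_1$.

Against Adversary 2, we claim that
$$Z\ge\eta\big(\tfrac14-64o_1\big).\tag{3}$$
This is trivial if $o_1>\frac14$.

Suppose $S_1$ receives masses $a_1,a_2$ from the two halves. Its predictions are at least $\gamma$, so (2) gives $\beta^\circ(S_1)\ge\eta a_2-2Da_1$. Hence $Z\ge\eta(o_2-64o_1)$, which proves (3) if $o_2>\frac14$.

In the remaining case, $S_0$ receives mass at least $\frac14$ from each half. Its predictions are at most $\gamma$, so (2) gives $\beta^\circ(S_0)\ge D/16-\eta=\eta$. This completes the proof of (3).

The lemma follows because $o_1$ has the same distribution against both adversaries. ∎

**Theorem 3.1.** *Let $n\ge1$, $n'\ge4/r$, and let $T$ be even. For every randomized learner, one of the two adversaries forces both*
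$$\mathbb E[\mathrm{Err}]\ge c\min\{n^{-q},1/n'\}-C\sqrt{nn'/T}$$
*and*
$$nn'\log(2n)\,\mathbb E[\alpha]+\big(n^q+n'\log(2n')\big)\,\mathbb E[\beta]\ge c-o(1).$$
*Here $o(1)\to0$ as $T\to\infty$ with $n,n'$ fixed, uniformly over learners.*

*Proof.* By Lemma 3.3, one adversary forces $\mathbb EZ\ge\eta/260$. Apply Lemmas 3.2 and 3.1. For the second inequality, divide by $\eta$ and use $1/\eta=O(n^q+n')$. ∎

**Remark 3.1.** In particular, $\alpha$ and $\beta$ cannot both tend to zero. A learner whose mean error vanishes has limiting moment error $\Omega(n^{-q})$ whenever $n'\log(2n')=O(n^q)$.

## 4 An Optimal Moment Multicalibrator

### 4.1 An Outline of Our Approach

We first show that centering within $\varepsilon^{1/q}$ of the mean costs only $O(\varepsilon)$. We then choose a fine set of predictions that meets few cells and provides such a center for each of them. A potential function controls the resulting linear errors.

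### 4.2 A Derivation of the Algorithm and Its Bounds

**Lemma 4.1 (Recentering).** *Let $y\in[0,1]$ have mean $\mu$, let $a\in[0,1]$, and put $d=|\mu-a|$. Then $|\mathbb E(y-a)^k-\mathbb E(y-\mu)^k|\le3d$. For $k=2$, the difference equals $d^2$.*

*Proof.* The identity for $k=2$ is standard. For $x\in[0,1]$ and $l\ge1$, convexity and the inequality $x(1-x)^l\le1/(el)$ give
$$\mathbb E|y-x|^l\le\mu(1-x)^l+(1-\mu)x^l\le\frac1l+|\mu-x|.$$
If $d>1/k$, the difference is therefore at most $2/k+d\le3d$. If $d\le1/k$, the derivative of $x\mapsto\mathbb E(y-x)^k$ between $\mu$ and $a$ has magnitude at most $k(\frac1{k-1}+\frac1k)\le3$. ∎

Given a fixed center $\hat\mu_S$ for each cell, write
$$V^{G,S}=\sum_{t\in G\cap S}(y_t-\bar\mu_t),\qquad R^{G,S}=\sum_{t\in G\cap S}\big((y_t-\hat\mu_S)^k-\bar m_t\big).$$

**Corollary 4.1.** *Suppose that the centers are the midpoints of the mean buckets, and that $|V^{G,S}|,|R^{G,S}|\le aT$ for all $G,S$. Then $\alpha\le a$ and $\beta\le4a+3/(2n)$. For $k=2$, $\beta\le3a+1/(4n^2)$.*

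*Proof.* Let $d=|\mu(G\cap S)-\bar\mu(G\cap S)|\le1$. The center is within $d+1/(2n)$ of the empirical mean. Apply Lemma 4.1 and multiply by the mass of $G\cap S$. For $k=2$, use $(d+\frac1{2n})^2\le2d+\frac1{4n^2}$. ∎

For even $k$ and fine enough discretization, the algorithm of [GJNPR21, Theorem 4.1 and its proof] satisfies this hypothesis with $\mathbb E[a]=O(\sqrt{\log(4|\mathcal G|nn')/T})$. This matches Remark 3.1.

To cover all $n$ and $n'$, we need a different set of predictions.

**Lemma 4.2.** *Suppose $\varepsilon\le\frac13$ and $N(\varepsilon)\le nn'$. There is a finite set $\mathcal A\subseteq[0,1]\times J$ such that:*

1. *every point of $[0,1]\times J$ is within $3\varepsilon$ of a point of $\mathcal A$ in both coordinates;*
2. *$\mathcal A$ meets at most $4N(\varepsilon)$ cells;*
3. *points of $\mathcal A$ in the same cell have mean coordinates within $\varepsilon^{1/q}$ of each other.*

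*Proof.* If $n\ge\varepsilon^{-1/q}$, take the product of two grids of spacing $\varepsilon$. Each grid has at most $2/\varepsilon$ points, and the three properties follow.

Otherwise, $N(\varepsilon)\le nn'$ forces $1<\varepsilon^{-1/q}/n\le\varepsilon n'$. Put $d=\lceil\varepsilon^{-1/q}/n\rceil$ and $d'=\lceil2\varepsilon n'\rceil$, so that $d\le d'\le3\varepsilon n'\le n'$.

Split each mean bucket into $d$ equal parts, numbered $1,\dots,d$, and take the means from a grid of spacing $\varepsilon$. Pair a mean lying in a part numbered $l$ with the left endpoint of every moment bucket whose index is congruent to $l$ modulo $d'$.

Property 1 holds because $d'/n'\le3\varepsilon$. The number of cells met is at most $nd\lceil n'/d'\rceil\le2\varepsilon^{-1/q-1}\le2N(\varepsilon)$. Finally, a cell determines the part containing the mean, and that part has width $1/(nd)\le\varepsilon^{1/q}$. ∎

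Fix $\mathcal A$ for $\varepsilon=\varepsilon^*$, and let $K$ be the number of cells it meets. For each such cell $S$, let $\hat\mu_S$ be the mean coordinate of any one point of $\mathcal A$ in it.

**Definition 4.1 (Potential).** For $\lambda\in(0,\frac13]$, let
$$\Phi_t=\sum_{G\in\mathcal G}\ \sum_{\sigma,\sigma'\in\{\pm1\}^K}\exp\Big(\lambda\sum_S\big(\sigma_SV_t^{G,S}+\sigma'_SR_t^{G,S}\big)\Big),$$
where the subscript $t$ restricts the sums to the first $t$ rounds.

**Lemma 4.3.** *For every history and every $x_t$, there is a distribution on $\mathcal A$ under which $\mathbb E[\Phi_t]\le\Phi_{t-1}(1+22\lambda\varepsilon+9\lambda^2)$ for every label distribution.*

*Proof.* In round $t$, the term of $\Phi_{t-1}$ indexed by $(G,\sigma,\sigma')$ is multiplied by $e^{\lambda g}$, where
$$g=\mathbf 1[x_t\in G]\Big(\sigma_S(y_t-\bar\mu_t)+\sigma'_S\big((y_t-\hat\mu_S)^k-\bar m_t\big)\Big)$$
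and $S$ is the cell of the prediction. Since $|g|\le3$, we have $e^{\lambda g}\le1+\lambda g+9\lambda^2$.

Consider the zero-sum game whose payoff is the average of $g$, weighted by the terms of $\Phi_{t-1}$. Its expected payoff is affine in the learner's mixed strategy. It is also affine in $(\mathbb Ey,\dots,\mathbb Ey^k)$, which ranges over a compact convex set. By the minimax theorem, it suffices to answer each fixed label distribution with payoff at most $22\varepsilon$.

Choose a point of $\mathcal A$ within $3\varepsilon$ of that distribution's mean and central moment. The center of its cell is within $4\varepsilon^{1/q}$ of the mean. By Lemma 4.1, the two expected residuals have magnitudes at most $3\varepsilon$ and $19\varepsilon$. ∎

**Algorithm 1.** Set $\lambda=\frac13\sqrt{\ln(\Phi_0)/T}$, where $\Phi_0=|\mathcal G|4^K$. In each round, observe $x_t$ and draw a prediction from the distribution in Lemma 4.3. If $\varepsilon^*>\frac13$ or $\ln\Phi_0>T$, predict arbitrarily instead.

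**Theorem 4.1.** *For all $T,n,n'$ and $\mathcal G$, against every adversary, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Err}]\le C\Big(\varepsilon^*+\sqrt{\log|\mathcal G|/T}\Big),$$
*where $C$ does not depend on $k$.*

*Proof.* The two exceptional cases are trivial because $\mathrm{Err}\le2$. Otherwise, Lemma 4.3 gives $\mathbb E\Phi_T\le\Phi_0\exp(22\lambda\varepsilon T+9\lambda^2T)$. By Jensen's inequality,
$$\mathbb E\max_G\sum_S\big(|V^{G,S}|+|R^{G,S}|\big)\le22\varepsilon T+6\sqrt{T\ln\Phi_0}.$$
We have $T\alpha(G\cap S)=|V^{G,S}|$. Since $|\bar\mu(G\cap S)-\hat\mu_S|\le\varepsilon^{1/q}$, Lemma 4.1 also gives
$$T\beta(G\cap S)\le|R^{G,S}|+3|V^{G,S}|+3\varepsilon|G\cap S|.$$
Sum over cells and use $K\le4N(\varepsilon)\le4T\varepsilon^2$. ∎

## 5 A Matching Lower Bound

### 5.1 An Outline of Our Approach

The adversary cycles through a finite set of label distributions, which we call *sites*. The learner knows the site of every round. We show three things.

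1. A cell that is accurate for a random group satisfies multilinear constraints on all boxes of sites.
2. These constraints force one site to supply a constant fraction of the cell. Accurate cells are therefore small.
3. Small cells are inaccurate on a random half of their rounds.

### 5.2 The Sites and the Groups

Fix $h\in(0,1]$. In the $\Gamma$-range of $\mathcal Z$, take a longest arithmetic progression of step $h+1/n'$. The sites are the product of this progression with the following set.

- For $k=2$, take a longest progression of means with step $\min\{\sqrt h,\,h+1/n\}$.
- For $k\ge3$, take the points $(\mu,b)$ whose offset from the center of their range is $\sqrt h\,(i+j\sqrt2,\ i-j\sqrt2)$, for integers $|i|,|j|\le r/(5\sqrt h)$.

In both cases there are at least $c_1N(h)$ sites, for a constant $c_1\in(0,1]$. For $k\ge3$, distinct points of the lattice satisfy
$$|\mu-\mu'|\cdot|b-b'|\ge h,\tag{4}$$
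because $i^2-2j^2$ is a nonzero integer whenever $(i,j)\ne(0,0)$.

Keep a set $\Lambda$ of $L\le T$ sites. We choose $h$ and $L$ at the end. Let $x_t=t$, assign sites to rounds cyclically, and draw the labels independently from their sites. Each site occurs at most $2T/L$ times.

A *box* is a product of intervals in the coordinates of $\mathcal Z$. We view boxes, and functions on $\Lambda$, as sets and functions of rounds.

**Definition 5.1 (Random test).** Number the distinct values of each coordinate on $\Lambda$, in increasing order, by integers in $[0,2^\ell)$, where $\ell=\lceil\log_2L\rceil$. A *level* specifies a dyadic length for each coordinate, and so partitions $\Lambda$ into dyadic blocks. Choose a level uniformly and give its blocks pairwise independent uniform signs. The test $f$ is the indicator of the union of the positive blocks.

**Lemma 5.1.** *For every box $B$ there is a random variable $a_B$, determined by the level and signs, such that $|a_B|\le C\log^3(2L)$ and $\mathbf 1_B=\mathbb E[a_Bf]$ on $\Lambda$.*

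*Proof.* An integer interval is a disjoint union of dyadic intervals, with at most two of each length. Hence $B\cap\Lambda$ is a disjoint union of blocks, with at most eight at each level. Given the level, a block with sign $\xi$ has indicator $\mathbb E[2\xi f]$. Let $a_B$ be twice the number of levels, multiplied by the sum of the signs of the blocks of this decomposition at the chosen level. ∎

**Definition 5.2 (Random group).** Choose one of the following with equal probability.

- **Type I.** Draw 4-wise independent uniform signs $\xi_1,\dots,\xi_T$, and let $G=\{t:\xi_t=1\}$.
- **Type II.** Let $k'$ be the least power of two with $k'\ge k$. Independently draw tests $f_1,\dots,f_k$, a uniform subset $U\subseteq[k]$, and a pairwise independent uniform coloring $\pi:[T]\to[k']$. Let $G=\{t:\pi(t)\in U,\ f_{\pi(t)}(t)=1\}$.

Generate the signs and colors by evaluating random polynomials of degree at most three over fields of characteristic two and size $O(T)$. The support $\mathcal G$ of the random group then has size at most $T^C$.

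For a nonempty cell $S$, define its error per unit mass by
$$e_S=\frac{T}{|S|}\,\mathbb E_G\big[\alpha(G\cap S)+\beta(G\cap S)\big].$$
The expectation is over the group alone, with the transcript fixed. Since a maximum is at least an average,
$$\mathrm{Err}\ge\frac1T\sum_S|S|\,e_S.\tag{5}$$

### 5.3 From Groups to Multilinear Constraints

Fix a nonempty cell $S$. For a weight function $g$ on rounds, define a vector with coordinates $0,\dots,k+2$ by
$$u(g)=\frac1{|S|}\sum_{t\in S}g(t)\,\big(1,y_t,\dots,y_t^k,\bar\mu_t,\bar m_t\big).$$
Define $u^\circ(g)$ in the same way, with each $y_t^l$ replaced by its expectation. Consider two homogeneous polynomials of degree $k$:
$$F_1(u)=u_0^{k-1}(u_1-u_{k+1}),$$
$$F_2(u)=(-u_1)^k+\sum_{l=1}^k\binom kl u_l(-u_1)^{k-l}u_0^{l-1}-u_0^{k-1}u_{k+2}.$$
When $u_0=1$, these are the mean and central moment minus their average predictions. Since $(|G\cap S|/|S|)^k\le|G\cap S|/|S|$, homogeneity gives $\mathbb E_G|F_i(u(\mathbf 1_G))|\le e_S$ for $i=1,2$.

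Let $\tilde F_i$ be the symmetric $k$-linear form with $\tilde F_i(u,\dots,u)=F_i(u)$.

**Lemma 5.2.** *For $i\in\{1,2\}$ and all boxes $B_1,\dots,B_k$,*
$$\big|\tilde F_i\big(u(\mathbf 1_{B_1}),\dots,u(\mathbf 1_{B_k})\big)\big|\le C\log^{3k}(2L)\,\big(e_S+|S|^{-1/2}\big).$$

*Proof.* For a Type II group, averaging $\mathbf 1_G$ over the coloring gives $g_U=\frac1{k'}\sum_{l\in U}f_l$. Pairwise independence gives $\mathbb E_\pi\|u(\mathbf 1_G)-u(g_U)\|\le C|S|^{-1/2}$. Since $F_i$ is Lipschitz on $[-1,1]^{k+3}$,
$$\mathbb E|F_i(u(g_U))|\le2e_S+C|S|^{-1/2}.$$
The polarization identity states that
$$\tilde F_i(v_1,\dots,v_k)=\frac1{k!}\sum_{U\subseteq[k]}(-1)^{k-|U|}F_i\Big(\sum_{l\in U}v_l\Big).$$
Taking $v_l=u(f_l)/k'$ yields
$$\mathbb E\big|\tilde F_i(u(f_1),\dots,u(f_k))\big|\le C\big(e_S+|S|^{-1/2}\big).$$
Now apply Lemma 5.1 to $B_l$ and $f_l$ for each $l$. By independence of the tests and multilinearity,
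$$\tilde F_i\big(u(\mathbf 1_{B_1}),\dots,u(\mathbf 1_{B_k})\big)=\mathbb E\Big[\prod_{l=1}^k a_{B_l}\cdot\tilde F_i(u(f_1),\dots,u(f_k))\Big].$$
The bound on the coefficients $a_{B_l}$ finishes the proof. ∎

### 5.4 The Shape of an Accurate Cell

Let $\tau_S$ be the maximum of $|\tilde F_i(u^\circ(\mathbf 1_{B_1}),\dots,u^\circ(\mathbf 1_{B_k}))|$ over $i\in\{1,2\}$ and all boxes.

**Lemma 5.3.** *There is a constant $c_2>0$ such that, if $\tau_S\le c_2h$, one site accounts for at least $|S|/8$ rounds of $S$.*

*Proof.* Write $\tau=\tau_S$. Call a box *heavy* if it contains at least $|S|/16$ rounds of $S$. For each heavy box $B$, rescale $u^\circ(\mathbf 1_B)$ so that its zeroth coordinate is 1. Let $H$ be the convex hull of these finitely many vectors.

Each point of $H$ specifies a mixture of sites and average predictions $\bar\mu,\bar m$. The predictions are affine functions on $H$ and lie in the buckets of $S$. By multilinearity, throughout $H$,
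$$|\mu-\bar\mu|\le16^k\tau,\qquad|\Gamma-\bar m|\le16^k\tau.\tag{6}$$

Every nonempty finite list of numbers has an *interquartile interval* $[a,a']$. It contains at least half the list, at least a quarter of the list is $\le a$, and at least a quarter is $\ge a'$.

Let $I$ be such an interval for the site means in $S$. Let $W$ be the length of the range of $\mu$ on $H$. The two tails of $I$ are heavy boxes, so $|I|\le W$.

*Isolating the mean when $k=2$.* Apply Lemma 2.1 to the equal mixture of two points of $H$. Since $\bar m$ is affine, (6) gives $W^2\le C\tau$. The first part of (6) also gives $W\le1/n+C\tau$. For small $c_2$, the interval $I$ is therefore shorter than the spacing of the site means. So at least half the rounds of $S$ share one mean.

*Isolating $(\mu,b)$ when $k\ge3$.* Take two points of $H$ with coordinates $(\mu,b)$ and $(\mu',b')$, and parametrize the segment between them by $[0,1]$. Along it, the third derivative of $\Gamma-\bar m$ is $(\mu'-\mu)^3P'''$, and $|P'''|\ge c$. By (6), the third finite difference with step $\frac13$ is $O(\tau)$. The mean value theorem for finite differences gives
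$$W^3\le C\tau.$$
Lemma 2.1 and (6), applied to the two points and their midpoint, now give
$$|\mu-\mu'|\cdot|b-b'|\le C\tau.\tag{7}$$

Let $W'$ be the length of the range of $b$ on $H$. We claim that $WW'\le C\tau$. This is trivial if $W=0$. Otherwise, choose two points of $H$ whose means differ by $W$. By (7), their $b$-values differ by $O(\tau/W)$. Every point of $H$ has mean at distance at least $W/2$ from one of these two, so its $b$-value is also within $O(\tau/W)$ of theirs. This proves the claim.

Among the rounds of $S$ with mean in $I$, let $I'$ be an interquartile interval for $b$. Its two tails, restricted to $\mu\in I$, are heavy boxes. On each, the $b$-value of the mixture differs from the average $b$-value by $O(|I|^2)$, by Taylor's theorem for $P'$. Thus $|I'|\le W'+CW^2$, and
$$|I|\,|I'|\le WW'+CW^3\le C\tau<h.$$
By (4), the rectangle $I\times I'$ contains only one lattice point. So at least a quarter of the rounds of $S$ share one pair $(\mu,b)$.

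*Isolating the moment.* In either case, we have found at least $|S|/4$ rounds whose sites differ only in $w$. On mixtures of these sites, $\Gamma$ is affine. Take an interquartile interval for $\Gamma$ among these rounds. Its two tails are heavy boxes, so (6) bounds its length by $1/n'+C\tau<1/n'+h$. It therefore contains only one value of the progression. That site supplies at least $|S|/8$ rounds. ∎

### 5.5 Deriving the Lower Bound

Call round $t$ a *miss* if $|y_t-\bar\mu_t|\ge1/(2k)$. At most one of the $k+1$ labels avoids a miss. Given the past and the prediction, a miss therefore has probability at least $p_0$. Let $\nu_S$ be the number of misses in $S$.

**Lemma 5.4.** *Every nonempty cell satisfies $|S|\,e_S\ge c\sqrt{\nu_S}$.*

*Proof.* For a Type I group, $T\alpha(G\cap S)=\frac12|a+X|$. Here $a$ does not depend on the signs, and $X=\sum_{t\in S}\xi_t(y_t-\bar\mu_t)$.

Four-wise independence gives $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Hölder's inequality, $\mathbb E|X|\ge\sqrt{\mathbb EX^2/3}\ge c\sqrt{\nu_S}$. Since $\mathbb EX=0$, we have $|a|\le\mathbb E|a+X|$, and hence $\mathbb E|X|\le2\,\mathbb E|a+X|$. ∎

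**Lemma 5.5.** *There is a constant $C_1$ such that, for large $T$, the following hold together with probability at least $\frac12$.*

1. *There are at least $p_0T/2$ misses.*
2. *Every cell with $|S|\ge C_1\log T$ has $e_S\ge c|S|^{-1/2}$.*
3. *Every cell with $|S|\ge C_1\log T$ and $|S|>16T/L$ has $e_S\ge ch/\log^{3k}T$.*

*Proof.* Index the nonempty cells by order of first use. Fix an index and a count $j\le T$. Whether a round is among the first $j$ rounds placed in that cell is determined before its label is drawn. The Azuma–Hoeffding inequality therefore applies to martingale sums over those at most $j$ rounds.

There are at most $T$ indices, $T$ counts, and $L^6+1$ sets of the form $B\cap\Lambda$. By a union bound, with probability at least $\frac34$, all cells and boxes satisfy
$$\|u(\mathbf 1_B)-u^\circ(\mathbf 1_B)\|\le C\sqrt{\frac{\log T}{|S|}},\qquad \nu_S\ge p_0|S|-C\sqrt{|S|\log T}.$$
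Claim 1 holds with probability at least $\frac34$ by the same inequality. Work on the intersection of these events.

For large $C_1$, a cell with $|S|\ge C_1\log T$ has $\nu_S\ge p_0|S|/2$. Lemma 5.4 gives claim 2. For such a cell, Lemma 5.2 and claim 2 give
$$\tau_S\le C\log^{3k}(2L)\big(e_S+|S|^{-1/2}\big)+C\sqrt{\frac{\log T}{|S|}}\le C\,e_S\log^{3k}T.$$
If $|S|>16T/L$, no site can supply $|S|/8$ rounds. Lemma 5.3 then gives $\tau_S>c_2h$, which proves claim 3. ∎

**Theorem 5.1.** *For all $n,n'\ge1$ and all $T$ above a constant depending only on $k$, there are a collection of at most $T^C$ groups and an oblivious adversary against which every randomized learner has*
$$\mathbb E[\mathrm{Err}]\ge\frac{c\,\varepsilon^*}{\log^{3k}T}.$$

*Proof.* Let $\varepsilon_0$ solve $\varepsilon^{-1/q}\min\{n',1/\varepsilon\}=nn'$. Explicitly,
$$\varepsilon_0=\min\big\{n^{-q},\ (nn')^{-q/(q+1)}\big\}.$$
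Let $\varepsilon_1\in(0,1]$ solve $N(\varepsilon)=T\varepsilon^2$. The two conditions in (1) are equivalent to $\varepsilon\ge\varepsilon_0$ and $\varepsilon\ge\varepsilon_1$. Thus $\varepsilon^*=\max\{\varepsilon_0,\varepsilon_1\}$. In each case below, it suffices to bound the error on the event of Lemma 5.5.

*Case 1: $\varepsilon_0>\varepsilon_1$.* Here $nn'\le N(\varepsilon_0)\le T\varepsilon_0^2\le T/(nn')$, so $nn'\le\sqrt T$. Take $h=\kappa\varepsilon_0$ for a small constant $\kappa$. There are at least $c_1\kappa^{-1/q}nn'$ sites, so we may keep $L=64nn'\le T$ of them.

Cells of size at most $16T/L=T/(4nn')$ contain at most $T/4$ rounds in total. Every other cell has size at least $\sqrt T/4\ge C_1\log T$, so claim 3 applies to it. By (5), $\mathrm{Err}\ge c\varepsilon_0/\log^{3k}T$.

*Case 2: $\varepsilon_1\ge\varepsilon_0$.* Take $h=\varepsilon_1$ and $L=\lceil c_1N(h)\rceil=\lceil c_1Th^2\rceil\le T$. We show that every nonempty cell satisfies
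$$|S|\,e_S\ge c\,\nu_S\,h/\log^{3k}T.\tag{8}$$

- If $|S|<C_1\log T$, Lemma 5.4 gives $|S|e_S\ge c\nu_S/\sqrt{\log T}$.
- If $C_1\log T\le|S|\le16T/L$, then $|S|\le C/h^2$, and claim 2 gives $e_S\ge ch$.
- Every remaining cell is covered by claim 3.

Each bound implies (8), since $h\le1$ and $\nu_S\le|S|$. Summing (8) and using claim 1 and (5) gives $\mathrm{Err}\ge c\varepsilon_1/\log^{3k}T$. ∎

**Remark 5.1.** To obtain the last row of the table, suppose that $\varepsilon^*+1/n'\le\varepsilon\le1$. Then $\varepsilon^{-1/q-1}\le N(\varepsilon)\le T\varepsilon^2$, so $\varepsilon\ge T^{-q/(3q+1)}$. Conversely, for $\varepsilon=T^{-q/(3q+1)}$, the choices $n=\lceil\varepsilon^{-1/q}\rceil$ and $n'=\lceil1/\varepsilon\rceil$ give $\varepsilon^*=O(\varepsilon)$.

**Remark 5.2.** For $4/r\le n'\le n^q$, Theorems 3.1 and 4.1 show that the limiting summed error is $\Theta(n^{-q})$ even with a single group. For $n'>n^q$, they place the single-group floor only between the orders $1/n'$ and $(nn')^{-q/(q+1)}$. We leave its exact order in that range open.

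## References

- [CLNR26a] N. Collina, J. Lu, G. Noarov, A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245.
- [CLNR26b] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
- [FK15] R. Frongillo, I. Kash. Elicitation complexity of statistical properties. arXiv:1506.07212.
- [FV98] D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- [GJNPR21] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. arXiv, January 2021.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- [HMRZ26] Z. Huang, J. Morgenstern, A. Roth, C. J. Zhang. Instance-adaptive online multiclass multicalibration. arXiv:2610.15954.
- [JLPRV20] C. Jung, C. Lee, M. Pai, A. Roth, R. Vohra. Moment multicalibration for uncertainty estimation. arXiv:2008.08037.
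- [LBPK26] J. Lu, K. Balasubramanian, A. Podkopaev, S. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288.
- [MTY09] S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- [NR23] G. Noarov, A. Roth. The scope of multicalibration: characterizing multicalibration via property elicitation. arXiv:2302.08507.
- [NRRX23] G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. arXiv, 2023.
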